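\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}

\title{CreTop: Tight Convergence Bounds and Credit-Based Topology Construction for Asynchronous Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
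\maketitle

\begin{abstract}
Asynchronous decentralized federated learning (ADFL) trains a model on edge workers without a parameter server or a synchronization barrier. In the DySTop mechanism, a coordinator decides which workers are activated and whose models they pull. The existing convergence bound for DySTop loses a factor of the condition number $\kappa=L/\mu$ in both the learning rate and the noise term, and it has a non-IID residual that does not vanish. We determine the worst-case error of DySTop over all schedules with bounded staleness, up to absolute constants in the coefficients and exponents. Our bound reduces both factors $\kappa$ to $\log\kappa$ and removes the activating frequency from the decay exponent. A matching lower bound shows that dynamic topologies can amplify the error by $\kappa^{\Theta(\eta L)}$ at learning rate $\eta$. Thus $1/(L\log\kappa)$ is the exact order of the largest learning rate with bounded amplification. We then present CreTop, a deterministic online topology rule that removes the non-IID residual for every activation sequence with bounded staleness. It works on any strongly connected directed network, uses at most one pull per activation, and leaves the workers' update unchanged.
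\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} devices hold data that is often too private or too large to upload. Federated learning (FL) \cite{mcmahan} trains on such data where it is stored. Decentralized FL replaces the parameter server by peer-to-peer exchange, and asynchronous decentralized FL (ADFL) also frees fast workers from waiting for slow ones.

Shi \emph{et al.} \cite{dystop} proposed the ADFL mechanism DySTop. In every round, a coordinator activates some workers and assigns their in-neighbors. Each activated worker averages the pulled models by data size and takes one stochastic gradient descent (SGD) step. Three features make this process hard to analyze.
\begin{itemize}
\item \textbf{Staleness:} The models being averaged have received different numbers of gradient steps.
\item \textbf{Dynamic Topology:} The aggregation matrices are time-varying and only row-stochastic. They need not preserve any fixed average or have a spectral gap.
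\item \textbf{Data Non-IID:} The schedule determines how much each local loss, and each worker's noise, contributes to the output.
\end{itemize}

Consider $L$-smooth, $\mu$-strongly convex losses with gradient divergence at most $\xi$ and gradient noise at most $g^*$ at the local optima. Let $\kappa=L/\mu$, $\rho=1-\mu\eta$ and $\Delta_0=F(\w_0)-F^*$. For a learning rate $\eta<\mu/(2L^2)$, the main theorem of \cite{dystop}, read as explained in Remark~\ref{rem:source}, gives
\begin{equation}\label{eq:source}
\E[F(\w_T)]-F^*\le\sum_i\alpha_i\rho^{\frac{\psi_iT}{1+\tau_{\max}}}\Delta_0+\frac{\xi^2}{2\mu}+\kappa\eta g^*.
\end{equation}
Here $\alpha_i$ is the data share of worker $v_i$, $\psi_i\le1$ is its activating frequency, and $\tau_{\max}$ bounds the staleness. We find the correct order of every term in \eqref{eq:source}, and then remove the middle term through the choice of topology. Table~\ref{tbl} compares the bounds.

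\begin{table}[t]\centering
\caption{Loss bounds for DySTop, with $K=\lfloor T/(1+\tau_{\max})\rfloor$. Absolute constants are omitted. In the last row, the decaying term also carries a factor $\kappa$.}\label{tbl}
\begin{tabular}{l|l|cccc}\hline
Result & Topology & Learning rate & Exponent of $\rho$ & Noise term & Non-IID term\\\hline
\cite[Theorem 1]{dystop} & arbitrary & $<1/(2L\kappa)$ & $\psi_iT/(1+\tau_{\max})$ & $\kappa\eta g^*$ & $\xi^2/\mu$\\
Theorem~\ref{thm:upper} (upper) & arbitrary & $O(1/(L\log\kappa))$ & $K$ & $\eta g^*\log\kappa$ & $\xi^2/\mu$\\
Theorem~\ref{thm:lower} (lower) & worst case & this range is necessary & $2K$ & $\eta g^*\log\kappa$ & $\xi^2/\mu$\\
Theorem~\ref{thm:cretop} (upper) & CreTop & $\le1/(4L)$ & $K$ & $\kappa\eta g^*$ & $O(\eta)$\\\hline
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item For every schedule and every $\eta\le1/(2L)$, we prove a bound of order $\kappa^{O(\eta L)}(\rho^K\Delta_0+\xi^2/\mu+\eta g^*\log\kappa)$. When all frequencies equal $\psi$, it reduces the round complexity obtained from \eqref{eq:source} by a factor of order $\kappa/(\psi\log\kappa)$.
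\item We prove a lower bound of the same form. In particular, both the logarithm and the factor $\kappa^{\Theta(\eta L)}$ are unavoidable. Neither occurs in the steady state of a single worker.
\item We design CreTop, under which the error is $O(\log K/K)$ for a suitable learning rate, whichever workers are activated. It does not need a uniform bound on the gradient divergence.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:system} describes the system. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:algorithm} presents CreTop, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

\subsection{Convergence of Decentralized and Asynchronous Training}

Koloskova \emph{et al.} \cite{koloskova} analyze decentralized SGD on changing topologies, assuming doubly stochastic matrices and a mixing condition. Counting one contraction per staleness window is a classical idea \cite{bt}. Wu \emph{et al.} \cite{wu} use it to prove linear convergence of asynchronous decentralized gradient descent to a fixed point, with exact gradients and fixed symmetric weights. Our exponent $K$ comes from the same count. Residuals proportional to $\xi^2$ are known for biased SGD \cite{ajalloeian} and for server-based asynchronous SGD \cite{mishchenko}.

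\subsection{Last-Iterate Analysis of SGD}

A bound on the squared distance to the optimum loses a factor $\kappa$ when converted into a loss bound. Direct analyses of the last iterate avoid this conversion and typically pay a factor $\log T$ \cite{zamani,liu}. Harvey \emph{et al.} \cite{harvey} show that the logarithm is necessary for non-smooth losses by storing errors from different times in different coordinates. Our lower bound shares this idea.

For convex smooth sample losses, Attia \emph{et al.} \cite{attia} prove a bound with a factor $T^{\eta L/2}$; see also \cite{garrigos}. Schliserman and Koren \cite{sk} replace that factor by a polylogarithm for i.i.d.\ sampling. We show that polynomial amplification does occur under a dynamic topology, even if all workers have the same expected loss.

Our potential is a Moreau envelope whose parameter vanishes at the last step. This device appears in Grimmer and Shen \cite{grimmer} and Condat and Richt\'arik \cite{condat} for a single sequence of SGD iterates. We index the parameter by the position along a random path through the past aggregations, and we allow biased gradients and noise that grows with the loss.

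\subsection{Removing the Non-IID Bias}

Exact methods for directed networks usually change the workers' update, for example through auxiliary tracking variables \cite{zhang} or corrections interleaved with gossip \cite{liang}. Mahran \emph{et al.} \cite{mahran} rescale the learning rates in a server-based system with fixed computation times. CreTop only selects links. Its credits resemble deficit round robin \cite{drr} and rotor walks \cite{holroyd}, except that they are attached to models and averaged with them. Its analysis uses a Poisson equation, as is standard in stochastic approximation \cite{bmp}.

\section{System Overview and Problem Formulation}\label{sec:system}

\subsection{Preliminary for ADFL}

There are $N$ workers $v_1,\dots,v_N$. Worker $v_i$ has data size $D_i>0$, share $\alpha_i=D_i/\sum_jD_j$ and loss $F_i(\w)=\E_\zeta f_i(\w;\zeta)$, where $\zeta$ is a random mini-batch. The global loss is $F=\sum_i\alpha_iF_i$. The minimizers of $F$ and $F_i$ are $\w^*$ and $\w_i^*$, with values $F^*$ and $F_i^*$.

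\subsection{System Overview of DySTop}

We use the model of \cite{dystop}. All workers start from $\w_0$. In round $t=0,\dots,T-1$, the coordinator chooses an active set $\mathcal A_t$ and an in-neighbor set $\mathcal N_t^i\ni v_i$ for each $v_i\in\mathcal A_t$. An active worker draws a fresh mini-batch $\zeta_t^i$ and computes
\begin{equation}\label{eq:update}
\hat\w_t^i=\sum_{v_j\in\mathcal N_t^i}\sigma_t^{i,j}\w_t^j,\qquad
\w_{t+1}^i=\hat\w_t^i-\eta\nabla f_i(\hat\w_t^i;\zeta_t^i),\qquad
\sigma_t^{i,j}=\frac{D_j}{\sum_{v_l\in\mathcal N_t^i}D_l}.
\end{equation}
Inactive workers keep their models. The output is $\w_T=\sum_i\alpha_i\w_T^i$.

The staleness starts at $\tau_0^i=0$. It satisfies $\tau_{t+1}^i=0$ if $v_i\in\mathcal A_t$, and $\tau_{t+1}^i=\tau_t^i+1$ otherwise. We assume $\tau_t^i\le\tau_{\max}$ throughout and write
\[
B=1+\tau_{\max},\qquad K=\lfloor T/B\rfloor .
\]
Thus any $B$ consecutive rounds contain an activation of every worker.

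\subsection{Problem Formulation}

A \emph{schedule} is a choice of all the sets $\mathcal A_t$ and $\mathcal N_t^i$. It may depend on timings, link states and data statistics, but not on the mini-batches drawn, so we treat it as deterministic. We study two problems. The first is to find the largest value of $\E[F(\w_T)]-F^*$ over all losses and schedules, with no connectivity requirement. The second is to choose the sets $\mathcal N_t^i$ online so that this error can be made arbitrarily small for any given active sets.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
Every $f_i(\cdot;\zeta)$ is convex and $L$-smooth, and $\E_\zeta\nabla f_i(\cdot;\zeta)=\nabla F_i$.
\end{assumption}
\begin{assumption}[Convexity]\label{ass:convex}
Every $F_i$ is $\mu$-strongly convex.
\end{assumption}

By \cite[Theorem 2.1.5]{nesterov}, Assumption~\ref{ass:smooth} implies
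\begin{equation}\label{eq:coco}
\E\|\nabla f_i(\x;\zeta)-\nabla f_i(\y;\zeta)\|^2\le2L\big(F_i(\x)-F_i(\y)-\langle\nabla F_i(\y),\x-\y\rangle\big).
\end{equation}
Shi \emph{et al.} state smoothness only for $F_i$, but their Lemma~1 imports \eqref{eq:coco} with $\y=\w_i^*$ from \cite{nguyen}. Theorem~\ref{thm:upper} uses only that case of \eqref{eq:coco}, so it needs no additional hypothesis.

\subsection{Analysis of Convergence Bounds}

We keep the two data measures of \cite{dystop}.
\begin{definition}[Gradient Divergence]
Let $\xi_i=\sup_\w\|\nabla F(\w)-\nabla F_i(\w)\|$ and $\xi=\max_i\xi_i$.
\end{definition}
\begin{definition}[Local Gradient]
Let $g_i^*=\E\|\nabla f_i(\w_i^*;\zeta)\|^2$ and $g^*=\max_ig_i^*$.
\end{definition}
From \eqref{eq:coco} we obtain
\begin{equation}\label{eq:moment}
\E\|\nabla f_i(\x;\zeta)\|^2\le4L(F_i(\x)-F_i^*)+2g_i^*.
\end{equation}
Throughout this section, $0<\eta\le1/(2L)$ and
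\[
\Lambda=\min\{\kappa,\,2+\ln\kappa\},\qquad
\beta=\begin{cases}0,&\eta\le\mu/(2L^2),\\ \eta L,&\text{otherwise.}\end{cases}
\]

\subsubsection{Convergence of Local Updating in One Round}

We measure a model that still has $k$ gradient steps ahead of it by the Moreau envelope
\[
M_k(\x)=\min_\p\Big\{F(\p)-F^*+\frac{\|\x-\p\|^2}{2\lambda_k}\Big\},\qquad \lambda_k=\frac{\rho^{-k}-1}{\mu},
\]
with $M_0=F-F^*$. The following facts are standard \cite{bc}. The function $M_k$ is convex and nonnegative. Its conjugate is $(1/L+\lambda_k)$-strongly convex, so $M_k$ is $L_k$-smooth with $L_k=L/(1+\lambda_kL)$. If $\p$ is the minimizer (with $\p=\x$ for $k=0$) and $\uu=\nabla F(\p)$, then
\begin{equation}\label{eq:prox}
\x=\p+\lambda_k\uu,\qquad\nabla M_k(\x)=\uu,\qquad M_k(\x)=F(\p)-F^*+\frac{\lambda_k}2\|\uu\|^2.
\end{equation}

\begin{lemma}\label{lem:env}
For all $k\ge0$ and $\x$:
\begin{enumerate}
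\item[(i)] $L_k\le L\rho^k$, and $\eta\sum_{r\ge0}L_r\le\Lambda$;
\item[(ii)] $M_k(\x)\le\rho^kM_0(\x)$;
\item[(iii)] $M_{k+1}(\x)\ge M_k(\x)-\frac\eta2\rho^{-k}\|\nabla M_k(\x)\|^2\ge\frac12M_k(\x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $m=\rho^{-k}=1+\mu\lambda_k$. Since $1+\lambda_kL\ge m$, we have $L_k\le L\rho^k$, and hence $\eta\sum_rL_r\le\kappa$. Since $\rho^{-r}\ge e^{\mu\eta r}$, we also have
\[
\eta\sum_{r\ge0}L_r\le\eta L+\int_0^\infty\frac{\kappa\,ds}{1+\kappa(e^s-1)}=\eta L+\frac{\kappa\ln\kappa}{\kappa-1}\le2+\ln\kappa,
\]
where the last fraction is $1$ at $\kappa=1$. This proves (i).

Let $c=F(\p)-F^*-\|\uu\|^2/(2\mu)$. Strong convexity gives $c\le0$ and
\begin{equation}\label{eq:minorant}
F(\y)-F^*\ge c+\frac\mu2\|\y-\p+\uu/\mu\|^2\quad\text{for all }\y.
\end{equation}
By \eqref{eq:prox}, $\x-\p+\uu/\mu=m\uu/\mu$ and $M_k(\x)=c+m\|\uu\|^2/(2\mu)$. Taking $\y=\x$ in \eqref{eq:minorant} gives $M_0(\x)\ge c+m^2\|\uu\|^2/(2\mu)\ge mM_k(\x)$, which is (ii).

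Now take the envelope of both sides of \eqref{eq:minorant} with parameter $\lambda_{k+1}$. This divides the quadratic term by $1+\mu\lambda_{k+1}=m/\rho$, so
\[
M_{k+1}(\x)\ge c+\frac{\rho m}{2\mu}\|\uu\|^2=M_k(\x)-\frac{\eta m}2\|\uu\|^2.
\]
Finally, $\|\uu\|^2\le2L_kM_k(\x)$ by smoothness, and $\eta mL_k\le\eta L\le1/2$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:step}
Let $\x^+=\x-\eta\nabla f_i(\x;\zeta)$. For every $k\ge0$,
\[
\E[M_k(\x^+)]\le(1+8\beta\eta L_k)M_{k+1}(\x)+\delta_{i,k},\qquad
\delta_{i,k}=\Big(\frac{\eta\rho^k}2+\frac{2\beta\eta L_k}\mu\Big)\xi_i^2+\eta^2L_kg_i^*.
\]
\end{lemma}
\begin{proof}
Use the notation of \eqref{eq:prox}, with $\lambda=\lambda_k$ and $m=1+\mu\lambda=\rho^{-k}$. Define
\[
G_\x=F_i(\x)-F_i^*,\quad G_\p=F_i(\p)-F_i^*,\quad J=\langle\nabla F_i(\x),\uu\rangle,\quad Y=J-\frac m2\|\uu\|^2+\frac{\xi_i^2}{2m}.
\]
Smoothness of $M_k$, inequality \eqref{eq:moment} and Lemma~\ref{lem:env}(iii) give
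\begin{align}
\E[M_k(\x^+)]&\le M_k(\x)-\eta J+2\eta^2LL_kG_\x+\eta^2L_kg_i^*\notag\\
&\le M_{k+1}(\x)+\frac{\eta\rho^k}2\xi_i^2+\eta^2L_kg_i^*+\eta\,(2\eta LL_kG_\x-Y).\label{eq:excess}
\end{align}
It remains to bound the last term. Strong convexity of $F_i$ gives
\begin{equation}\label{eq:a}
G_\x\le G_\p+\lambda J-\frac{\mu\lambda^2}2\|\uu\|^2,
\end{equation}
as well as $J\ge\langle\nabla F_i(\p),\uu\rangle+\mu\lambda\|\uu\|^2$ and $\|\nabla F_i(\p)\|^2\ge2\mu G_\p$. Since $\uu=\nabla F(\p)$, we have $2\langle\nabla F_i(\p),\uu\rangle\ge\|\nabla F_i(\p)\|^2+\|\uu\|^2-\xi_i^2$. Therefore
\[
\mu G_\p\le J-\Big(\frac12+\mu\lambda\Big)\|\uu\|^2+\frac{\xi_i^2}2.
\]
Substituting this into \eqref{eq:a} yields
\begin{equation}\label{eq:Y}
0\le\mu G_\x\le mJ-\frac{m^2}2\|\uu\|^2+\frac{\xi_i^2}2=mY.
\end{equation}
If $\eta\le\mu/(2L^2)$, then $2\eta LL_kG_\x\le(mL_k/L)Y\le Y$, and the lemma follows with $\beta=0$.

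For larger $\eta$, we use that $F_i-F$ is $\xi_i$-Lipschitz:
\[
G_\p\le F(\p)-F(\w_i^*)+\xi_i\|\p-\w^*\|+\xi_i\|\w_i^*-\w^*\|\le2(F(\p)-F^*)+\frac{\xi_i^2}\mu.
\]
The second inequality applies $\xi_i\|\y-\w^*\|\le F(\y)-F^*+\xi_i^2/(2\mu)$ at $\y=\p$ and $\y=\w_i^*$. Expressing $J$ through $Y$ in \eqref{eq:a} and using \eqref{eq:prox}, we obtain
\[
G_\x\le G_\p+\frac\lambda2\|\uu\|^2+\lambda Y\le2M_k(\x)+\frac{\xi_i^2}\mu+\lambda Y.
\]
We have $2\eta LL_k\lambda\le1$, $Y\ge0$ by \eqref{eq:Y}, and $M_k\le2M_{k+1}$. Hence the last term of \eqref{eq:excess} is at most $2\beta\eta L_k(4M_{k+1}(\x)+\xi_i^2/\mu)$, as required.
\end{proof}

\subsubsection{A Key Lemma on Lineages}

\begin{definition}[Lineage]
The lineage of $\w_t^i$ is a random list of workers. It is empty if $v_i$ was not activated before round $t$. Otherwise, let $s<t$ be the last activation of $v_i$ and draw $j$ with probability $\sigma_s^{i,j}$. The list consists of $i$ followed by the lineage of $\w_s^j$. The lineage of $\w_T$ is that of $\w_T^i$, with $i$ drawn with probability $\alpha_i$.
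\end{definition}

We write a lineage as $I_0,\dots,I_{\ell-1}$ and denote expectation over it by $\E_{\rm lin}$. Its law depends only on the schedule and the data sizes.

\begin{lemma}\label{lem:lineage}
Let $\Gamma_k=\prod_{r\ge k}(1+8\beta\eta L_r)$. The lineage of $\w_t^i$ has length $\ell\ge\lfloor t/B\rfloor$, and for every $k\ge0$,
\[
\E[M_k(\w_t^i)]\le\Gamma_k\,\E_{\rm lin}\Big[M_{k+\ell}(\w_0)+\sum_{r=0}^{\ell-1}\delta_{I_r,k+r}\Big].
\]
\end{lemma}
\begin{proof}
We use induction on $t$, for all $i$ and $k$ at once. If the lineage is empty, then $t<B$ and $\w_t^i=\w_0$, so both claims hold. Otherwise the last activation satisfies $t-B\le s<t$, and hence $\ell\ge1+\lfloor s/B\rfloor\ge\lfloor t/B\rfloor$. Since $\w_t^i=\w_{s+1}^i$, Lemma~\ref{lem:step} and convexity of $M_{k+1}$ give
\[
\E[M_k(\w_t^i)]\le(1+8\beta\eta L_k)\sum_j\sigma_s^{i,j}\,\E[M_{k+1}(\w_s^j)]+\delta_{i,k}.
\]
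The induction hypothesis for each $\w_s^j$, together with $\Gamma_k\ge1$, finishes the proof.
\end{proof}

\subsubsection{Convergence Bound of DySTop}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:smooth} and \ref{ass:convex}, for every schedule and every $0<\eta\le1/(2L)$,
\begin{align}
\E[F(\w_T)]-F^*&\le e^{8\beta\Lambda}\,\E_{\rm lin}\Big[\rho^\ell\Delta_0+\sum_{k=0}^{\ell-1}\delta_{I_k,k}\Big]\label{eq:fine}\\
&\le e^{12\beta\Lambda}\Big(\rho^K\Delta_0+\frac{\xi^2}{2\mu}+\Lambda\eta g^*\Big).\label{eq:main}
\end{align}
The bound \eqref{eq:main} also holds for each local model $\w_T^i$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lineage} with $k=0$ and $t=T$. By Lemma~\ref{lem:env}, $\Gamma_0\le e^{8\beta\Lambda}$ and $M_\ell(\w_0)\le\rho^\ell\Delta_0$. This proves \eqref{eq:fine} for each $\w_T^i$, and convexity of $F$ extends it to $\w_T$. Every lineage has $\ell\ge K$, and Lemma~\ref{lem:env}(i) gives
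\[
\sum_k\delta_{I_k,k}\le(1+4\beta\Lambda)\frac{\xi^2}{2\mu}+\Lambda\eta g^*.
\]
Since $1+4\beta\Lambda\le e^{4\beta\Lambda}$, we obtain \eqref{eq:main}.
\end{proof}

\subsubsection{A Matching Lower Bound}

In the next construction, a sequence of workers lead the network in turn. Each leader converts the error stored in flat coordinates into noise in a steeper coordinate. The phases shorten geometrically, so the earlier errors persist until the end.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge32$, $N\ge\log_2\kappa$, $0<\eta\le1/(2L)$ and $K\ge1/(\mu\eta)$. Put $n=\lfloor\log_2\kappa\rfloor-4$. For any prescribed $\Delta_0,\xi,g^*\ge0$, there are quadratic losses satisfying Assumptions~\ref{ass:smooth} and \ref{ass:convex}, and a schedule with staleness at most $\tau_{\max}$, such that
\[
\E[F(\w_T)]-F^*\ge\Big(1+\frac{\eta L}{512}\Big)^{\frac{n-1}2}\Big(\rho^{2K}\Delta_0+\frac{\xi^2}{50\mu}+\frac{n\eta g^*}{256}\Big).
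\]
The data sizes are equal, and each activation pulls at most one model.
\end{theorem}
\begin{proof}
\emph{Losses.} Let $k_1$ be the power of two with $2\mu\le1/(8\eta k_1)<4\mu$. Put $h_0=\mu$, and for $1\le l\le n$ put $k_l=2^{1-l}k_1$ and $h_l=1/(8\eta k_l)$. Then $\sum_{j<l}h_j<h_l$ and $h_n<2^{n+1}\mu\le L/8$. In particular $k_n>1/(\eta L)\ge2$, so every $k_l$ is an integer.

On $\mathbb R^{n+1}$, with basis $\e_0,\dots,\e_n$, let
\[
\mathbf H=\operatorname{diag}(h_0,\dots,h_n),\qquad F(\x)=\tfrac12\x^\top\mathbf H\x,\qquad \w_0=\sqrt{2\Delta_0/\mu}\,\e_0.
\]
Number the workers from $0$. Workers $0$ and $n+1$ have the deterministic losses $F(\x)-\xi x_0$ and $F(\x)+\xi x_0$, respectively. Workers beyond $n+1$ have the deterministic loss $F$.

Worker $l\in\{1,\dots,n\}$ draws a vector $\ba$. For each $j<l$ and each sign, $\ba=\frac{\sqrt L}2(\e_l\pm\e_j)$ with probability $2h_j/L$. These probabilities sum to less than $1/2$, and otherwise $\ba=0$. With an independent uniform sign $\varsigma$, the sample loss is
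\[
f_l(\x)=F(\x)+\tfrac12\x^\top\big(\ba\ba^\top-\E[\ba\ba^\top]\big)\x+\varsigma\sqrt{g^*}\,x_l.
\]
We have $\E[\ba\ba^\top]=\sum_{j<l}h_j(\e_j\e_j^\top+\e_l\e_l^\top)\preceq\mathbf H$ and $\|\ba\|^2\le L/2$. Hence $f_l$ is convex and $L$-smooth. Moreover $F_l=F$ and $g_l^*=g^*$, and the global loss is $F$. Averaging over the two signs shows that the noise $\beps=\nabla f_l(\x)-\nabla F(\x)$ satisfies
\begin{equation}\label{eq:noise}
\E\langle\beps,\e_l\rangle^2\ge g^*+\sum_{j<l}\frac{4h_j}L\Big(\frac{Lx_j}4\Big)^2=g^*+\frac L4\sum_{j<l}h_jx_j^2.
\end{equation}

\emph{Schedule.} Activate all workers in rounds $B-1,2B-1,\dots$, and none in other rounds. This gives $K$ steps. Label each by the number of steps that follow it, so the labels run from $K-1$ down to $0$. Phase $0$ consists of the steps $k\ge2k_1$, and phase $l\ge1$ consists of the steps $k_l\le k<2k_l$. In phase $l$, worker $l$ pulls nothing and every other worker pulls from worker $l$. After phase $n$, nobody pulls.

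\emph{Expansion.} Let $\x$ be a convex combination of the models just after step $r$, with deterministic weights $\pi_r=(\pi_r^i)_i$. Write $\bb_i$ for the constant vector $\nabla F_i-\nabla F$, and $\beps_k^i$ for the noise of worker $i$ at step $k$. Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
\x=(\mathbf I-\eta\mathbf H)^{K-r}\w_0-\eta\sum_{k=r}^{K-1}\sum_i\pi_k^i(\mathbf I-\eta\mathbf H)^{k-r}(\bb_i+\beps_k^i).
\end{equation}
Here $\pi_{k+1}=\pi_k$ if step $k$ comes after phase $n$, and
\begin{equation}\label{eq:pi}
\pi_{k+1}^i=\tfrac12\pi_k^i+\tfrac12\mathbf 1\{i=l\}\quad\text{if step $k$ lies in phase $l$.}
\end{equation}
Each $\beps_k^i$ has mean zero given the earlier steps and the other draws at step $k$. Distinct noise terms are therefore uncorrelated.

Call $\x$ \emph{admissible} if $\pi_r^0\ge\pi_r^{n+1}$. The output $\w_T$ and the models of workers $1,\dots,n$ are admissible. We show by induction on $l$ that every admissible $\x$ formed at or after the end of phase $l$ satisfies $\sum_{j\le l}h_j\E[x_j^2]\ge S_l$, where
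\begin{equation}\label{eq:S}
S_0=2\rho^{2K}\Delta_0+\frac{\xi^2}{25\mu},\qquad S_l=S_{l-1}+\frac\eta{128}\Big(g^*+\frac L4S_{l-1}\Big).
\end{equation}

\emph{Base case.} Worker $n+1$ never leads. By \eqref{eq:pi}, the difference $\pi_k^0-\pi_k^{n+1}$ is nonnegative for all $k\ge r$, and it is at least $1/2$ for $k>2k_1$. Taking expectations in \eqref{eq:unroll} gives
\[
\E[x_0]\ge\rho^K\sqrt{2\Delta_0/\mu}+\frac\xi{2\mu}\big(\rho^{2k_1+1}-\rho^K\big).
\]
Since $2k_1\mu\eta\le1/8$ and $\mu\eta\le1/64$, the last bracket is at least $1-\frac18-\frac1{64}-e^{-1}>\frac25$. Thus $h_0\E[x_0^2]\ge S_0$.

\emph{Induction step.} During phase $l$, worker $l$ evaluates gradients at its own model, which is admissible and is formed at or after the end of phase $l-1$. By \eqref{eq:noise} and the induction hypothesis, its noise in coordinate $l$ has second moment at least $g^*+LS_{l-1}/4$. By \eqref{eq:pi}, $\pi_k^l\ge1/2$ for $k_l<k<2k_l$. Keeping only the variance of these terms in \eqref{eq:unroll}, we obtain
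\[
h_l\E[x_l^2]\ge\frac{\eta^2h_l}4(k_l-1)(1-\eta h_l)^{4k_l}\Big(g^*+\frac L4S_{l-1}\Big)\ge\frac\eta{128}\Big(g^*+\frac L4S_{l-1}\Big).
\]
The last inequality uses $\eta h_l(k_l-1)\ge1/16$ and $(1-\eta h_l)^{4k_l}\ge1-4\eta h_lk_l=1/2$. The coordinates $j<l$ contribute at least $S_{l-1}$, which completes the induction.

Finally, let $\gamma=1+\eta L/512$. By \eqref{eq:S},
\[
\E[F(\w_T)]-F^*\ge\frac{S_n}2=\frac{\gamma^nS_0}2+\frac{\eta g^*}{256}\sum_{l=0}^{n-1}\gamma^l.
\]
The AM--GM inequality gives $\sum_{l<n}\gamma^l\ge n\gamma^{(n-1)/2}$, and the theorem follows.
\end{proof}

\subsection{Discussions}

In the range $\eta<\mu/(2L^2)$ of \cite{dystop}, we have $\beta=0$ and the prefactor in \eqref{eq:main} equals $1$. Apart from the rounding in $K$, each term of \eqref{eq:main} is then at most the corresponding term of \eqref{eq:source}. Over the full range, Theorems~\ref{thm:upper} and \ref{thm:lower} give the following.

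\begin{corollary}\label{cor:tight}
Under the conditions of Theorem~\ref{thm:lower}, there are absolute constants $c,C>0$ such that the worst-case error over losses and schedules lies between
\[
c\,\kappa^{c\eta L}\Big(\rho^{2K}\Delta_0+\frac{\xi^2}\mu+\eta g^*\ln\kappa\Big)\quad\text{and}\quad
C\kappa^{C\eta L}\Big(\rho^K\Delta_0+\frac{\xi^2}\mu+\eta g^*\ln\kappa\Big).
\]
In particular, for $g^*=0$ and $\xi>0$, the worst-case residual as $T\to\infty$ is $O(\xi^2/\mu)$ uniformly in $\kappa$ if and only if $\eta=O(1/(L\ln\kappa))$.
\end{corollary}

\begin{corollary}\label{cor:rounds}
Let $0<\epsilon\le\Delta_0$ and $\eta=\min\{1/(18L\Lambda),\,\epsilon/(4\Lambda g^*)\}$. Every schedule reaches error $\xi^2/\mu+\epsilon$ within
\[
O\Big((1+\tau_{\max})\,\Lambda\Big(\kappa+\frac{g^*}{\mu\epsilon}\Big)\ln\frac{4\Delta_0}\epsilon\Big)\ \text{rounds.}
\]
\end{corollary}

Corollary~\ref{cor:rounds} holds because the prefactor in \eqref{eq:main} is at most $e^{2/3}<2$. When all frequencies equal $\psi$, the same calculation with \eqref{eq:source} has $\kappa/\psi$ in place of $\Lambda$.

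For comparison, take a single worker and $\eta\le1/(4L)$. Inequality \eqref{eq:moment} gives $\E\|\x^+-\w^*\|^2\le\|\x-\w^*\|^2-\eta(F(\x)-F^*)+2\eta^2g^*$. Hence any stationary law with finite second moment has error at most $2\eta g^*$. The dependence on $\kappa$ in Corollary~\ref{cor:tight} thus has no counterpart in the steady state of ordinary SGD.

\begin{remark}\label{rem:source}
As printed, the residual in \cite[Theorem 1]{dystop} obeys $\boldsymbol\Delta_t=\mathbf W_t\sum_{r<t}\boldsymbol\Delta_r+\mathbf Z_t$, where $\mathbf W_t$ is diagonal with entries in $\{\rho,1\}$. Unless it is zero, it grows exponentially. Their Lemma~2 indicates that $\mathbf W_t-\mathbf I$ was intended. This reading, with $\xi_i$ and $g_i^*$ replaced by their maxima, gives \eqref{eq:source}.

The worker-dependent form of this reading is not valid. Take $N\ge3$ equal data sizes, $F_1=w^2/2-\xi w$, $F_N=w^2/2+\xi w$, and $F_i=w^2/2$ otherwise, with exact gradients. Activate everyone in every round, and let each $v_i$ with $i>1$ pull from $v_{i-1}$. The claimed residual tends to $\xi^2/N$. However, as $T\to\infty$ and then $\eta\to0$, all models tend to $\xi$, so the error tends to $\xi^2/2$. Errors travel over several hops, and the lineage in \eqref{eq:fine} accounts for this. The example also shows that the constant in $\xi^2/(2\mu)$ is exact.
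\end{remark}

\section{Algorithm Description}\label{sec:algorithm}

\subsection{Algorithm Overview}

The residual $\xi^2/(2\mu)$ arises when lineages visit the workers in the wrong proportions. CreTop steers them toward the proportions $\alpha_i$. It receives the active sets online, for example from the worker activation algorithm of \cite{dystop}, and it keeps the update \eqref{eq:update}.

\begin{assumption}[Links]\label{ass:links}
Let $\mathcal E$ be the set of pairs $(i,j)$, $i\ne j$, such that $v_i$ may pull from $v_j$. This directed graph is strongly connected. Each link $(i,j)\in\mathcal E$ is available in at least one of any $Q$ consecutive activations of $v_i$.
\end{assumption}

If $v_i$ pulls only from $v_j$, the pulled model has weight $s_{ij}=D_j/(D_i+D_j)$. Fix rates $q_{ij}>0$ on $\mathcal E$ such that, for every $i$,
\begin{equation}\label{eq:rates}
\sum_jq_{ij}\le\frac1Q,\qquad\sum_j\alpha_is_{ij}q_{ij}=\sum_j\alpha_js_{ji}q_{ji},
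\end{equation}
where sums run over links in $\mathcal E$. Such rates always exist. Cover $\mathcal E$ by directed cycles, let $\theta_{ij}$ count the cycles through $(i,j)$, and take $q_{ij}$ to be a small common multiple of $\theta_{ij}/(\alpha_is_{ij})$. If $\mathcal E$ is symmetric with maximum degree $d$, then $q_{ij}=1/(Qd)$ works, because $\alpha_is_{ij}=\alpha_js_{ji}$.

\subsection{Credit-Based Topology Construction (CreTop)}

For each model $\w_t^l$, the coordinator stores a ledger $\z_t^l\in\mathbb R^{\mathcal E}$. An activation of $v_i$ earns credit $q_{ij}$ on each link $(i,j)$, and a pull costs one credit on the link used. Ledgers are averaged with the same weights as models. The rule, given in Alg.~\ref{alg}, never reads a model or a gradient.

\begin{algorithm}[h]
\caption{Credit-Based Topology Construction (CreTop)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\z_0^l=0$ for all $l$, and no request is open.
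\FOR{$t=0$ to $T-1$}
\STATE Set $\z_{t+1}^l=\z_t^l$ for all $l$.
\FOR{\textbf{each} $v_i\in\mathcal A_t$}
\STATE Set $\mathcal N_t^i=\{v_i\}$.
\IF{$v_i$ has no open request and $(1-s_{ij})z_t^i(i,j)\ge1$ for some $j$}
\STATE Open a request of $v_i$ for one such $j$.
\ENDIF
\IF{$v_i$ has an open request for $j$ and link $(i,j)$ is available}
\STATE Set $\mathcal N_t^i=\{v_i,v_j\}$ and close the request.
\STATE Set $\z_{t+1}^i=(1-s_{ij})\z_t^i+s_{ij}\z_t^j$, then subtract $1$ from its entry $(i,j)$.
\ENDIF
\STATE For every link $(i,j')\in\mathcal E$, add $q_{ij'}$ to $z_{t+1}^i(i,j')$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ledger}
All ledger entries are nonnegative, and for all $t,l,i$,
\[
\sum_jz_t^l(i,j)\le U_i:=1+\sum_j\frac1{1-s_{ij}}.
\]
\end{lemma}
\begin{proof}
We use induction on $t$ and call the entries $(i,\cdot)$ row $i$. For $l\ne i$, row $i$ of $\z_{t+1}^l$ is a convex combination of such rows at time $t$, so both properties are preserved.

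Now let $l=i$. While a request for $j$ is open, $z^i(i,j)$ cannot decrease. Thus $(1-s_{ij})z^i(i,j)\ge1$ still holds when the pull occurs, which proves nonnegativity.

Call an activation \emph{waiting} if it ends with an open request. In any other activation, either a pull removes one credit, or every entry $(i,j)$ is below $1/(1-s_{ij})$. In both cases, the row sum afterwards is at most $U_i-1+1/Q$. This bound also holds initially. Consecutive waiting activations concern a single unavailable link, so there are at most $Q-1$ of them. Each adds at most $1/Q$, and hence the row sum never exceeds $U_i$.
\end{proof}

Let $\bb_i=\nabla F_i(\w^*)$ and $\xi_*=\max_i\|\bb_i\|$. Note that $\sum_i\alpha_i\bb_i=0$ and $\xi_*\le\xi$. The next lemma shows that the bias accumulated in any model stays bounded for all time.

\begin{lemma}\label{lem:corrector}
There is a constant $R$, depending only on $\mathcal E$, the data sizes and the rates, and there are vectors $\cc_t^l$ with $\|\cc_t^l\|\le R\xi_*$, such that
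\[
\cc_{t+1}^l=\sum_j\sigma_t^{l,j}\cc_t^j+\bb_l\ \text{ if }v_l\in\mathcal A_t,\qquad\cc_{t+1}^l=\cc_t^l\ \text{ otherwise.}
\]
\end{lemma}
\begin{proof}
Consider the Poisson equation
\begin{equation}\label{eq:poisson}
\sum_js_{ij}q_{ij}(\bphi_i-\bphi_j)=\bb_i,\qquad i=1,\dots,N.
\end{equation}
In each coordinate, the kernel of the left side consists of the constants, by strong connectivity and the maximum principle. By \eqref{eq:rates}, its range is orthogonal to $(\alpha_i)_i$, so the range is exactly that hyperplane. Hence \eqref{eq:poisson} has a unique solution with $\sum_i\alpha_i\bphi_i=0$, and this solution is linear in $(\bb_i)_i$. Define
\[
\cc_t^l=\bphi_l+\sum_{(i,j)\in\mathcal E}s_{ij}\,z_t^l(i,j)\,(\bphi_i-\bphi_j).
\]
By \eqref{eq:poisson}, the credits earned in an activation of $v_l$ add $\bb_l$ to this vector. If $v_l$ pulls from $v_j$, the credit spent changes the term $\bphi_l$ into $(1-s_{lj})\bphi_l+s_{lj}\bphi_j$, and the ledgers are averaged with the same weights. This proves the recursion. By Lemma~\ref{lem:ledger},
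\[
\|\cc_t^l\|\le\max_i\|\bphi_i\|+\sum_iU_i\max_{j:(i,j)\in\mathcal E}s_{ij}\|\bphi_i-\bphi_j\|,
\]
and linearity bounds the right side by a constant multiple of $\xi_*$.
\end{proof}

For a symmetric graph with equal data sizes and $q_{ij}=1/(Qd)$, one can take $R=3Qd^2N^2$. Indeed, projecting \eqref{eq:poisson} onto a unit vector and summing over a superlevel set of the projected solution gives $\|\bphi_i-\bphi_j\|\le QdN\xi_*$ on every link. Also $U_i\le3d$.

\subsection{Convergence Bound of CreTop}

Let $\nu^2=\max_i\E\|\nabla f_i(\w^*;\zeta)-\bb_i\|^2$. By \eqref{eq:moment} and strong convexity, $\nu^2\le2g^*+2\kappa\xi_*^2$. The uniform divergence $\xi$ may be infinite in this subsection.

\begin{theorem}\label{thm:cretop}
Let Assumptions~\ref{ass:smooth}--\ref{ass:links} hold and $0<\eta\le1/(4L)$. For every activation sequence with staleness at most $\tau_{\max}$, CreTop guarantees for every worker $v_l$ that
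\begin{equation}\label{eq:cretop}
\E\|\w_T^l-\w^*\|^2\le4\rho^K\|\w_0-\w^*\|^2+\frac{4\eta\nu^2}\mu+24\kappa\eta^2R^2\xi_*^2.
\end{equation}
In particular, if $K\ge2$ and $\eta=2\ln K/(\mu K)\le1/(4L)$, then
\[
\E[F(\w_T)]-F^*\le\frac{4\kappa\nu^2\ln K}{\mu K}+\frac{4\kappa\Delta_0}{K^2}+\frac{48\kappa^2R^2\xi_*^2\ln^2K}{\mu K^2}.
\]
\end{theorem}
\begin{proof}
Put $r=\eta R\xi_*$ and $\y_t^l=\w_t^l-\w^*+\eta\cc_t^l$. This vector does not change while $v_l$ is inactive. For $v_i\in\mathcal A_t$, write $\hat\y=\sum_j\sigma_t^{i,j}\y_t^j$ and $\x=\hat\w_t^i-\w^*$. Lemma~\ref{lem:corrector} gives $\|\hat\y-\x\|\le r$ and
\[
\y_{t+1}^i=\hat\y-\eta\mathbf g,\qquad\mathbf g=\nabla f_i(\hat\w_t^i;\zeta_t^i)-\bb_i.
\]
Condition on the past, and let $G=F_i(\hat\w_t^i)-F_i(\w^*)-\langle\bb_i,\x\rangle$. By \eqref{eq:coco}, $\|\E\mathbf g\|^2\le2LG$ and $\E\|\mathbf g\|^2\le4LG+2\nu^2$. Strong convexity gives $G\ge\frac\mu2\|\x\|^2$ and
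\[
\langle\E\mathbf g,\hat\y\rangle\ge G+\frac\mu2\|\x\|^2-r\sqrt{2LG}\ge\frac34G+\frac\mu2\|\x\|^2-2Lr^2.
\]
Using $4\eta L\le1$ and $\|\hat\y\|^2\le\frac54\|\x\|^2+5r^2$, we obtain
\begin{align*}
\E\|\y_{t+1}^i\|^2&\le\|\hat\y\|^2-\frac\eta2G-\eta\mu\|\x\|^2+4\eta Lr^2+2\eta^2\nu^2\\
&\le\|\hat\y\|^2-\frac54\eta\mu\|\x\|^2+4\eta Lr^2+2\eta^2\nu^2\\
&\le\rho\sum_j\sigma_t^{i,j}\|\y_t^j\|^2+9\eta Lr^2+2\eta^2\nu^2.
\end{align*}
Unroll this inequality along the lineage of $\w_T^l$, whose length is at least $K$:
\[
\E\|\y_T^l\|^2\le\rho^K\big(2\|\w_0-\w^*\|^2+2r^2\big)+9\kappa r^2+\frac{2\eta\nu^2}\mu.
\]
Since $\|\w_T^l-\w^*\|^2\le2\|\y_T^l\|^2+2r^2$, this proves \eqref{eq:cretop}. The last claim follows from $F(\w_T)-F^*\le\frac L2\sum_l\alpha_l\|\w_T^l-\w^*\|^2$, together with $\rho^K\le K^{-2}$ and $\|\w_0-\w^*\|^2\le2\Delta_0/\mu$.
\end{proof}

\begin{remark}
With exact gradients, the residual in \eqref{eq:cretop} is of order $\eta^2$, and no topology rule improves this power of $\eta$. The gradient map is nonexpansive, so a step of $v_i$ from within distance $a$ of $\w^*$ ends at distance at least $\eta\|\bb_i\|-a$. The local models therefore cannot all stay closer than $\eta\xi_*/2$ to $\w^*$.
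\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case error of DySTop over all schedules with bounded staleness, up to absolute constants in the coefficients and exponents. A dynamic topology costs a factor $\log\kappa$ in the noise term and amplifies the error by $\kappa^{\Theta(\eta L)}$. We have also shown that link selection alone removes the non-IID residual, for any activation sequence with bounded staleness. Two questions remain open: the exact constant in the amplification exponent, and whether a rule like CreTop can also achieve a linear speedup in $N$, which Theorem~\ref{thm:cretop} does not provide.

\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{dystop} Y.~Shi, Q.~Ma, Y.~Xu, J.~Zhou, M.~Hu, Y.~Liao, and H.~Xu, ``DySTop: Dynamic staleness control and topology construction for asynchronous decentralized federated learning,'' arXiv:2508.01996.
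\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{wu} X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Delay-agnostic asynchronous distributed optimization,'' arXiv:2303.18034.
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051.
\bibitem{mishchenko} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{NeurIPS}, 2022.
\bibitem{zamani} M.~Zamani and F.~Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134.
\bibitem{liu} Z.~Liu and Z.~Zhou, ``Revisiting the last-iterate convergence of stochastic gradient methods,'' arXiv:2312.08531.
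\bibitem{harvey} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{COLT}, 2019.
\bibitem{attia} A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren, ``Fast last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2507.11274.
\bibitem{garrigos} G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet, ``Last-iterate complexity of SGD for convex and smooth stochastic problems,'' arXiv:2507.14122.
\bibitem{sk} M.~Schliserman and T.~Koren, ``Near-optimal last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2610.25469.
\bibitem{grimmer} B.~Grimmer and Q.~Shen, ``Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization,'' arXiv:2610.42048.
\bibitem{condat} L.~Condat and P.~Richt\'arik, ``Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent,'' arXiv:2611.32428.
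\bibitem{zhang} J.~Zhang and K.~You, ``Fully asynchronous distributed optimization with linear convergence in directed networks,'' arXiv:1901.08215.
\bibitem{liang} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{mahran} A.~Mahran, A.~Maranjyan, and P.~Richt\'arik, ``Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity,'' arXiv:2605.13434.
\bibitem{drr} M.~Shreedhar and G.~Varghese, ``Efficient fair queuing using deficit round-robin,'' \emph{IEEE/ACM Transactions on Networking}, vol.~4, no.~3, 1996.
\bibitem{holroyd} A.~E. Holroyd and J.~Propp, ``Rotor walks and Markov chains,'' in \emph{Algorithmic Probability and Combinatorics}. AMS, 2010.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
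\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nguyen} L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{ICML}, 2018.
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\end{thebibliography}

\end{document}
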